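# DENOMINATORS OF THE INTERSECTION OF TWO CROSSING SUBMODULAR FLOW SYSTEMS WITH A BOX

Claude

*Autonomous unpublished manuscript*

Two subsets $U,W$ of a finite set $V$ *cross* if none of $U\cap W$, $U\setminus W$, $W\setminus U$ and $V\setminus(U\cup W)$ is empty. A family $\mathcal C$ of subsets of $V$ is *cross-free* if no two members cross, and *crossing* if it contains the intersection and the union of any two members that cross. A function $f$ on a crossing family is *crossing submodular* if $f(U\cap W)+f(U\cup W)\le f(U)+f(W)$ whenever the members $U,W$ cross.

Our digraphs are loopless and have at least two vertices. Trees and paths are taken in the underlying undirected graph. For a digraph $D=(V,A)$ and $y\in\mathbb R^A$, let $\partial y\in\mathbb R^V$ be the vector of net outflows, so that $\partial y(U)=y(\delta^+(U))-y(\delta^-(U))$. An *instance* on $D$ is a system

$$\partial y(U)\le f_1(U),\qquad\forall U\in\mathcal C_1,\tag{1a}$$
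$$\partial y(U)\le f_2(U),\qquad\forall U\in\mathcal C_2,\tag{1b}$$
$$\ell_e\le y_e\le u_e,\qquad\forall e\in A,\tag{1c}$$

where each $f_i:\mathcal C_i\to\mathbb Z$ is crossing submodular and $\ell,u\in\mathbb Z^A$. It is *simple* if both families are cross-free, $\ell=\mathbf 0$ and $u=\mathbf 1$. The *denominator* of a rational vector $y$ is the least positive integer $q$ such that $qy$ is integral.

Without the box (1c), these systems behave well:

**Theorem 1** (Abdi, Cornuéjols and Zambelli, 2023, [1])**.** *If $D$ is weakly connected, then the system (1a), (1b) is totally dual integral.*

Abdi conjectured that every instance on a weakly connected digraph is half-integral, that is, its extreme points have denominator at most 2. Goemans and Pan refuted this:

**Theorem 2** (Goemans and Pan, [6])**.** *Some instance on a weakly connected digraph is not half-integral.*

Their method starts from a square matrix $M=[M_1\mid M_2]$ with entries $0,\pm1$, in which each row of each block has at most one $1$ and at most one $-1$. We call such a matrix a *bi-incidence matrix*. They observe that $|\det M|$ can be arbitrarily large, and they build a digraph to suit $M$.

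In this note the digraph is arbitrary and given in advance, and we determine its largest denominator up to a square. Let $q(D)$ be the largest denominator of an extreme point of an instance on $D$. Let

$$\rho(D)=\max\ n_2n_3\cdots n_k,$$

where the maximum is over all collections of vertex-disjoint trees in $D$ with $n_1\ge\dots\ge n_k\ge2$ vertices. The largest tree is left out of the product, and an empty product is 1.

**Theorem 3.** *Let $D$ be a weakly connected digraph, and let $n_1\ge\dots\ge n_k$ attain $\rho(D)$.*

*(a) We have $\sqrt{\rho(D)}\le q(D)\le\rho(D)$.*

*(b) We have $q(D)\ge\rho(D)/3^{k-1}$. If $n_1\ge n_2+\dots+n_k$, then $q(D)=\rho(D)$.*

*(c) A single instance on $D$ has an extreme point of denominator exactly $q$ for every positive integer $q\le\rho(D)^{1/4}$.*

*Simple instances suffice for (c) and for all the lower bounds.*

Thus a class of weakly connected digraphs has bounded denominators exactly when $\rho$ is bounded on it. A path on $n$ vertices has $\rho\ge2^{\lfloor n/2\rfloor-1}$. By (c), it carries a simple instance whose polytope is $1/N$-integral only if $N\ge2^{2^{\Omega(n)}}$. By (a), some $N\le2^{2^{O(n)}}$ works for all instances on $n$ vertices. We also find all the digraphs on which Abdi's conjecture is true.

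**Corollary 4.** *All instances on a weakly connected digraph $D$ are half-integral if and only if $D$ contains neither three vertex-disjoint arcs nor two vertex-disjoint paths with three vertices each.*

Our last result confines the worst-case exponential growth to narrow intervals. Put

$$\beta=\exp\int_0^1\log\max\{1,|1+e^{2\pi i\theta}|\}\,d\theta=1.3813\ldots,\qquad \gamma=\exp\Big(\frac1{2\pi}\int_0^\pi\operatorname{arcosh}(2-\cos\theta)\,d\theta\Big)=1.7916\ldots$$

**Theorem 5.** *Let $D$ be a weakly connected digraph and let $\varepsilon>0$.*

*(a) If $D$ has $n$ vertices, then $q(D)\le2^{n/2}<1.4143^n$. If $D$ contains a path on $n$ vertices and $n\ge n_0(\varepsilon)$, then $q(D)\ge\beta^{(1-\varepsilon)n}$.*

*(b) An extreme point with at most $m$ non-integral coordinates has denominator at most $\frac32(27/8)^{m/2}=O(1.8372^m)$. If $D$ contains $m$ vertex-disjoint arcs and $m\ge m_0(\varepsilon)$, then some instance on $D$ has such an extreme point with denominator at least $\gamma^{(1-\varepsilon)m}$.*

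The closest quantitative work concerns determinants. Bu and Pan [2] showed that the spanning tree number of a connected planar graph with $m$ edges is a bi-incidence determinant of order $m$, so square grids give the growth rate $\gamma$. They bounded all bi-incidence determinants of order $m$ by $1.8393^m$, and our proof of Theorem 5(b) lowers this base. The matrices behind Theorem 5(a) include those of spherical latin trades. For the growth rate of their determinants, McCourt [7] gives the upper bound $6^{1/5}\approx1.431$, improving a bound of Drápal and Kepka, and reports the lower bound $1.384$. A denominator may be a small divisor of the determinant, so these lower bounds do not imply those of Theorem 5.

We begin the proofs with a change of variables. Let $T_1,\dots,T_k$ be vertex-disjoint trees in $D$, where single vertices are allowed. Write $V_j$ for the vertex set of $T_j$, $V_0$ for the union of these sets, and $F$ for the set of arcs of the trees. Then $\partial$ is a bijection from $\mathbb R^F$ onto the space of all $x\in\mathbb R^{V_0}$ with

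$$x(V_j)=0,\qquad\forall j\in[k].\tag{2}$$

Indeed, once the trees are rooted, the preimage of $x$ has value $\pm x(Z_e)$ on the arc $e$. Here $Z_e$ is the set of vertices below $e$, and the sign depends only on the orientation of $e$. In particular, the bijection preserves denominators.

The first lemma is an application of the uncrossing technique of Edmonds and Giles [5].

**Lemma 6.** *Let $y$ be an extreme point of an instance, and let $F=\{e:y_e\notin\mathbb Z\}$. There are partitions $\mathcal P_1,\mathcal P_2$ of $V$ and integers $b_S$ such that $y|_F$ is the only $z\in\mathbb R^F$ with*

$$\partial z(S)=b_S,\qquad\forall S\in\mathcal P_1\cup\mathcal P_2.\tag{3}$$

*Moreover, $F$ is a forest. If $T_1,\dots,T_k$ are its components with at least one arc, then $\partial(y|_F)$ is the only $x\in\mathbb R^{V_0}$ that satisfies (2) and*

$$x(S\cap V_0)=b_S,\qquad\forall S\in\mathcal P_1\cup\mathcal P_2.\tag{4}$$

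*Proof.* Fix $i$ and let $\mathcal T=\{U\in\mathcal C_i:\partial y(U)=f_i(U)\}$. By submodularity, $\mathcal T$ is a crossing family. Let $\mathcal L$ be a maximal cross-free subfamily of $\mathcal T$.

We claim that the incidence vectors of $\mathcal L$ span those of $\mathcal T$. Otherwise, among the sets $U\in\mathcal T$ with $\chi^U$ outside the span, take one that crosses the fewest members of $\mathcal L$. It crosses some $W\in\mathcal L$. Every member of $\mathcal L$ that crosses $U\cap W$ or $U\cup W$ also crosses $U$, while $W$ crosses neither of these two sets. Hence $\chi^{U\cap W}$ and $\chi^{U\cup W}$ lie in the span. So does $\chi^U=\chi^{U\cap W}+\chi^{U\cup W}-\chi^W$, a contradiction.

Complement the members of $\mathcal L$ that contain a fixed vertex, and add $V$. This gives a laminar family. Remove from each member the union of its proper subsets in the family, and let $\mathcal P_i$ consist of the nonempty remainders. Then $\mathcal P_i$ is a partition of $V$ whose incidence vectors generate the same lattice as those of $\mathcal L\cup\{V\}$.

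Since $\partial y(V)=0$ and $y$ is integral outside $F$, the numbers $b_S=\partial(y|_F)(S)$ are integers. A solution of the homogeneous version of (3), extended by zeros, solves the homogeneous version of every constraint tight at $y$. It is therefore zero. In particular $F$ supports no nonzero circulation, so it is a forest. The last assertion follows from the change of variables. □

The second lemma goes in the opposite direction.

**Lemma 7.** *Let $T_1,\dots,T_k$ be vertex-disjoint trees in $D$, and let $\mathcal L_1,\mathcal L_2$ be laminar families on $V_0$. Let $Q\subseteq\mathbb R^{V_0}$ be defined by (2) and by constraints of the forms $x(S)\le b$ and $x(S)\ge b$, with $S\in\mathcal L_1\cup\mathcal L_2$ and $b\in\mathbb Z$. Let $\mathcal X$ be a set of extreme points of $Q$ whose preimages lie in one cube $c+[0,1]^F$ with $c\in\mathbb Z^F$. Then one simple instance on $D$ has, for each $x\in\mathcal X$, an extreme point that vanishes outside $F$ and has the same denominator as $x$.*

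*Proof.* Replace $x(S)\le b$ by $\partial y(S)\le b$, and $x(S)\ge b$ by $\partial y(V\setminus S)\le-b$. If a set occurs twice in one family, keep the smaller bound. A laminar family together with its complements is cross-free, and every function on a cross-free family is crossing submodular.

Extend $c$ by zeros and impose $c\le y\le c+\mathbf 1$. The face on which $y$ vanishes outside $F$ is the preimage of $Q$ intersected with the cube. The preimages of the points of $\mathcal X$ are extreme points of this face. Translating by $-c$ gives a simple instance and preserves denominators. □

The cube condition always holds when $|\mathcal X|=1$.

One special case is essentially the construction of [6]. Let $M$ be a nonsingular bi-incidence matrix of order $m$, let $b$ be integral, and suppose that $D$ has $m$ vertex-disjoint arcs. Assign the variables of $M^{\mathrm T}z=b$ to these arcs. Represent each equation by the tails of its arcs with coefficient $1$ and the heads of its arcs with coefficient $-1$. The sets coming from one block are disjoint. So Lemma 7 gives an extreme point with the denominator of $(M^{\mathrm T})^{-1}b$ and with at most $m$ non-integral coordinates.

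*Proof of Theorem 3.* We first prove the upper bound. Apply Lemma 6 to a non-integral extreme point, and number the trees so that $V_1$ is largest. The coefficient matrix $K$ of (4) is the incidence matrix of a bipartite graph, so it is totally unimodular. Its row space contains $\chi^{V_0}$. Hence its rows, together with $\chi^{V_2},\dots,\chi^{V_k}$, span $\mathbb R^{V_0}$.

Choose a basis among these vectors. By Cramer's rule, the denominator divides the determinant of this basis. Write each chosen $\chi^{V_j}$ as a sum of $|V_j|$ unit vectors and expand by multilinearity. There are at most $|V_2|\cdots|V_k|$ terms, each equal to $0$ or $\pm1$. Thus $q(D)\le\rho(D)$.

For the lower bounds, take any vertex-disjoint trees $T_1,\dots,T_k$ in $D$, of sizes $n_1,\dots,n_k$. Let $H$ be a forest on $[k]$ with edges numbered $1,\dots,s$. Give edge $i$ an integer weight $r_i\ge2$, in such a way that the total weight at each node $j$ is at most $n_j$. We may assume $s\ge1$, since the instance with empty families supplies the denominator 1.

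Fix $I,J\subseteq[s]$ and $i^*\in[s]$. Take variables $w_{ih}$ for $i\in[s]$ and $1\le h<r_i$, and abbreviate

$$t=w_{i^*1},\qquad\sigma_i=\sum_{h=1}^{r_i-1}w_{ih},\qquad g_i=t+\sum_{i'\in J,\ i'<i}\sigma_{i'}.$$

Consider the system

$$w\ge\mathbf 0,\qquad w_{ih}\le g_i\quad\forall(i,h)\ne(i^*,1),\qquad t+\sum_{i\in I}\sigma_i\le1.\tag{5}$$

We show that (5) can be put in the form required by Lemma 7. For each edge $i=\{j,j'\}$ of $H$, choose vertices $a_{ih}\in V_j$ and $b_{ih}\in V_{j'}$ for $0\le h<r_i$. The weight condition allows all these vertices to be distinct. Using $\mathcal L_1$, impose

- $x(\{a_{ih},b_{ih}\})=0$ for all $i$ and $h$;
- $x(a_{ih})\ge0$ for all $i$ and all $h\ge1$;
- $x(v)=0$ for each vertex $v\in V_0$ that was not chosen.

Equation $j$ of (2) now says that a signed sum of the quantities $\sum_{h\ge0}x(a_{ih})$, over the edges $i$ at $j$, is zero. By removing leaves of $H$ one at a time, we see that (2) holds exactly when all these quantities vanish. So $w_{ih}=x(a_{ih})$, $h\ge1$, are coordinates on the solution space, with $x(a_{i0})=-\sigma_i$ and $x(b_{i0})=\sigma_i$. The vectors $w$ and $x$ have the same denominator.

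To define $\mathcal L_2$, grow a set starting from $\{b_{i^*1}\}$ and process $i=1,\dots,s$ in order. For each $h\ge1$ with $(i,h)\ne(i^*,1)$, add $a_{ih}$, call the current set $S_{ih}$, and then add $b_{ih}$. After all these $h$, add $a_{i0}$ if $i\in J$. The sets $S_{ih}$ form a chain, and $x(S_{ih})=w_{ih}-g_i$. The set $S^*=\{a_{i^*1}\}\cup\{b_{i0}:i\in I\}$ is disjoint from all of them, and $x(S^*)=t+\sum_{i\in I}\sigma_i$. Imposing $x(S_{ih})\le0$ and $x(S^*)\le1$ gives exactly (5).

The origin is an extreme point of (5). To obtain others, set each variable $w_{ih}$ other than $t$ equal to $0$ or to $g_i$, and make the last inequality tight. By induction on $i$, every variable is then a nonnegative integer multiple of $t$. The last constraint reads $qt=1$ for a positive integer $q$. These tight constraints determine a unique point, which is feasible. It is therefore an extreme point, and its denominator is exactly $q$.

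For (a) and (b), take $I=J=[s]$ and $i^*=1$, and set every $w_{ih}$ equal to $g_i$. Then $g_i+\sigma_i=r_ig_i$ for all $i$, so

$$q(D)\ge r_1r_2\cdots r_s.\tag{6}$$

Now let the trees attain $\rho(D)$, and choose $H$ in three ways.

- The edges $\{2i-1,2i\}$ with weights $n_{2i}$ give $q(D)\ge n_2n_4n_6\cdots\ge\sqrt{\rho(D)}$.
- The edges $\{j-1,j\}$ with weights $\lfloor n_j/2\rfloor$, omitting those of weight 1, give $q(D)\ge\prod_{j\ge2}\lfloor n_j/2\rfloor\ge\rho(D)/3^{k-1}$.
- If $n_1\ge n_2+\dots+n_k$, the edges $\{1,j\}$ with weights $n_j$ give $q(D)\ge\rho(D)$.

For (c) we may assume $k\ge2$. Let $P$ be the largest integer with $4P-2\le k$. Put $R_p=n_{4p+2}$ for $1\le p<P$, and $R_P=n_2$. Since the $n_j$ are nonincreasing, $R_1\cdots R_P\ge\rho(D)^{1/4}$.

For $p<P$, let edges $2p-1$ and $2p$ of $H$ be $\{4p-1,4p\}$ and $\{4p+1,4p+2\}$, both of weight $R_p$. Let edge $2P-1$ be $\{1,2\}$, of weight $R_P$. Let $I$ consist of the odd indices and $J$ of the even ones. Take $i^*=2$ if $P\ge2$, and $i^*=1$ otherwise.

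The origin has denominator 1. Given $2\le q\le R_1\cdots R_P$, write

$$q-1=\sum_{p=1}^Pd_pR_1\cdots R_{p-1},\qquad0\le d_p<R_p,$$

and let $p_0$ be the last index with $d_{p_0}\ne0$. On edge $2p-1$, set $d_p$ variables equal to $g_{2p-1}$ and the others to zero. (If $P=1$, then $t$ counts as one of these $d_1\ge1$ variables.) On edge $2p$, set all variables equal to $g_{2p}$ if $p<p_0$, and otherwise set all variables other than $t$ to zero. Then $g_{2p-1}=R_1\cdots R_{p-1}t$ for $p\le p_0$, so $t+\sum_{i\in I}\sigma_i=qt$. This gives an extreme point of denominator $q$.

It remains to check the cube condition. At each of these points we have $\sigma_i\le1$ for all $i$. For odd $i$ this follows from (5). For $p<p_0$ we have $\sigma_{2p}\le g_{2p_0-1}\le\sigma_{2p_0-1}$, and for $p\ge p_0$ we have $\sigma_{2p}\le t$.

Since $H$ is a matching, each tree contains the chosen vertices of at most one edge $i$. If it contains any, root it at $a_{i0}$ or $b_{i0}$. The value of each tree arc is then a fixed sign times the sum of a fixed subset of the variables of one edge. So it lies in $[0,1]$ at all our points, or in $[-1,0]$ at all our points. Lemma 7 completes the proof. □

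*Proof of Corollary 4.* If $D$ contains neither configuration, then $\rho(D)\le2$ and Theorem 3(a) applies. If $D$ contains two vertex-disjoint paths on three vertices, then (6), with one edge of weight 3, gives $q(D)\ge3$. If $D$ contains three vertex-disjoint arcs, use the bi-incidence matrix of [6] in the system

$$z_1+z_3=1,\qquad-z_2-z_3=0,\qquad-z_1-z_2+z_3=0,$$

where the first two equations form one block. Its unique solution is $(2/3,-1/3,1/3)$, so the special case of Lemma 7 gives the denominator 3. □

Theorem 5 needs two more tools. The first turns large determinants into large denominators. For a square matrix $T$, let $\mu(T)=\prod_\lambda\max\{1,|\lambda|\}$, the product being over its eigenvalues with multiplicity.

**Lemma 8.** *Let $T\in\mathbb Z^{d\times d}$ and $\eta>0$. There is an integer $X$ such that the following holds for every sufficiently large $L$ for which $T^L$ has $d$ distinct eigenvalues. For some $\xi\in\{2,\dots,X+1\}$ and $b\in\mathbb Z^d$, the system $(\xi I-T^L)z=b$ has a unique solution, and its denominator is at least $(e^{-\eta}\mu(T))^L$.*

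*Proof.* Let $\phi$ be the characteristic polynomial of $T^L$, and let $\Delta$ be the absolute value of the resultant of $\phi$ and $\phi'$. Then $1\le\Delta\le C^L$ for a constant $C$ depending only on $T$. Choose $X>d$ with $C^{d/X}<e^\eta$. Let $\Xi=\{2,\dots,X+1\}$, and let $\kappa$ be the product of $\xi'-\xi$ over all pairs $\xi<\xi'$ in $\Xi$. For large $L$ and all $\xi\in\Xi$,

$$|\phi(\xi)|=\prod_\lambda|\xi-\lambda^L|\ge2^{-d}\mu(T)^L.$$

The number $G(\xi)=\gcd(\phi(\xi),\phi'(\xi))$ divides $\Delta$. Since $\phi$ is monic of degree $d$, any distinct $\xi_0,\dots,\xi_d\in\Xi$ satisfy

$$\sum_{i=0}^d\frac{\phi(\xi_i)}{\prod_{j\ne i}(\xi_i-\xi_j)}=1.$$

Hence $\gcd(G(\xi_0),\dots,G(\xi_d))$ divides $\kappa$. So each prime occurs to a higher power in $G(\xi)$ than in $\kappa$ for at most $d$ values of $\xi$. It follows that $\prod_{\xi\in\Xi}G(\xi)$ divides $\Delta^d\kappa^X$, and some $\xi$ has $G(\xi)\le\kappa C^{dL/X}$.

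The trace of $(\xi I-T^L)^{-1}$ is $\phi'(\xi)/\phi(\xi)$. So the least common denominator of the entries of this inverse is at least $|\phi(\xi)|/G(\xi)$, which exceeds $(e^{-\eta}\mu(T))^L$ for large $L$. By the Smith normal form, this common denominator is the denominator of $(\xi I-T^L)^{-1}b$ for some integral $b$. □

The second tool is a determinant inequality. Its authors used it to reprove McKay's bound on the number of spanning trees of a regular graph, and we apply that idea to multigraphs with arbitrary degrees.

**Theorem 9** (Csikvári and Szegedy, [3, Theorem 1.1])**.** *Let $G$ be a simple graph with $m$ edges and let $0\le c<1$. There is a positive definite matrix $\Sigma$, indexed by the vertices of $G$, with all diagonal entries $1$, with $\Sigma_{vw}=c$ for every edge $vw$, and with $\det\Sigma\ge(1-c^2)^m$.*

*Proof of Theorem 5.* We start with the upper bound in (a). Call a square $0/1$ matrix *tripartite* if its rows can be given three colors so that each column has at most one $1$ of each color, and the rows of some color sum to $\mathbf 1$. In Lemma 6, extend the rows of (2) to a basis using rows of (4). This gives a nonsingular tripartite matrix of order at most $n$, whose determinant is a multiple of the denominator. It therefore suffices to show that a tripartite matrix of order $n$ has determinant at most $2^{n/2}$ in absolute value.

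We use induction, the cases $n\le1$ being clear. Add one row, possibly zero, to each of the other two colors so that every color sums to $\mathbf 1$. Deleting any two rows of different colors does not change the lattice generated by the rows. So every such deletion gives the original determinant up to sign.

The $n+2$ rows contain $3n$ ones, so some row $R$ has at most two. If $R$ is zero, then deleting a row of each of the other colors shows that the determinant is zero. Otherwise take a column in which $R$ has a $1$, delete the other two rows with a $1$ in that column, and expand along the column. If $R$ had only one $1$, a tripartite matrix of order $n-1$ remains. If $R$ had a second $1$, expand along its column too. This yields at most two tripartite matrices of order $n-2$, in which the color of $R$ still sums to $\mathbf 1$. The bound follows in both cases.

For the upper bound in (b), we may assume $|F|=m$. Any $m$ independent equations of (3) have the form $M^{\mathrm T}z=b$ for a bi-incidence matrix $M=[M_1\mid M_2]$. So it suffices to bound $|\det M|$ for every nonsingular bi-incidence matrix of order $m$.

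Apart from zero rows, $M_i$ is the oriented incidence matrix of a connected multigraph $G_i$ with the column of one vertex deleted. Each $G_i$ has at most $m$ edges, and the two have $m+2$ vertices in total. Writing $\tau$ for the number of spanning trees, Fischer's inequality and the matrix-tree theorem give

$$(\det M)^2\le\det(M_1^{\mathrm T}M_1)\det(M_2^{\mathrm T}M_2)=\tau(G_1)\tau(G_2).$$

Suppose that $G_i$ has $a$ vertices. Let $B$ be its Laplacian plus $a^{-2}\mathbf 1\mathbf 1^{\mathrm T}$, so that $B$ is positive definite and $\det B=\tau(G_i)$. Apply Theorem 9 with $c=1/3$ to the simple graph underlying $G_i$. Then $\det\Sigma\ge(8/9)^m$ and $\operatorname{tr}(B\Sigma)\le4m/3+1$. Each eigenvalue $\lambda$ of $B\Sigma$ is positive, so $\log\lambda\le\frac38\lambda+\log\frac83-1$. Summing over the eigenvalues,

$$\log\tau(G_i)\le m\log\tfrac98+\tfrac m2+\tfrac38+a\left(\log\tfrac83-1\right).$$

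Adding these inequalities for $i=1,2$ gives

$$|\det M|\le\tfrac83e^{-5/8}(27/8)^{m/2}<\tfrac32(27/8)^{m/2}.$$

We turn to the lower bound in (a). Fix $\eta>0$ and a positive multiple $d$ of 3. Take variables $z_{i,h}$ for $i\in\mathbb Z/d\mathbb Z$ and $0\le h\le L$, with the equations

$$z_{i,h+1}+z_{i,h}+z_{i+1,h}=0,\qquad0\le h<L.$$

Give this equation the color in $\{1,2,3\}$ congruent to $i-h$ modulo 3. No variable occurs twice in one color.

The equations say that $z_{\cdot,h+1}=Tz_{\cdot,h}$, where $T$ has the eigenvalues $-(1+\zeta)$ with $\zeta^d=1$. Two of these have the same modulus only if they come from conjugate roots $\zeta\ne\bar\zeta$, and then their ratio is $\zeta$. So $T^L$ has distinct eigenvalues when $L$ is coprime to $d$. For large such $L$, take $X,\xi,b$ from Lemma 8. We wish to add the equations

$$\xi z_{i,0}-z_{i,L}=b_i,\qquad\forall i.\tag{7}$$

Each variable $z$ with $h\in\{0,L\}$ misses some color. Attach to it a chain of $2X+4$ new variables through equations $z+z'=0$, $z'+z''=0$, and so on. Give the first equation a color missing at $z$. Give the others color 2 or 3, with consecutive equations colored differently. From $z''$ onwards, the new variables equal $z$ and $-z$ alternately and do not occur in color 1. The left side of each equation (7) can now be written as a sum of $\xi+1$ of them, and we give these equations color 1.

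The resulting system has $dL+O(1)$ variables, where the constant depends on $d$ and $\eta$. It has a unique solution, of denominator at least $(e^{-\eta}\mu(T))^L$. Place the variables on the given path so that the variables of each equation of color 3 occupy a subpath. Place all remaining variables, together with one extra variable, on a further subpath. Use these subpaths as the trees in Lemma 7. Then (2) imposes the equations of color 3, which are homogeneous, and determines the extra variable. Colors 1 and 2 provide $\mathcal L_1$ and $\mathcal L_2$.

We can take $L=n/d-O(1)$ coprime to $d$, and so

$$\log q(D)\ge(n/d-O(1))(\log\mu(T)-\eta).$$

The quantity $d^{-1}\log\mu(T)$ is a Riemann sum for $\log\beta$. Taking $d$ large, and then $n$ large, proves the bound.

For the lower bound in (b), let $E$ be the $d\times d$ matrix with $1$ on the diagonal, $-1$ directly below it, and $0$ elsewhere. Take vectors of variables $s_h,t_h\in\mathbb R^d$ for $0\le h\le L$, with the two blocks of equations

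$$s_{h+1}-s_h-Et_h=0,\qquad\qquad t_{h+1}-t_h-E^{\mathrm T}s_{h+1}=0,\qquad0\le h<L.$$

In each block, a variable has coefficient $1$ at most once and coefficient $-1$ at most once. The vectors $z_{\cdot,h}=(s_h,t_h)$ satisfy $z_{\cdot,h+1}=Tz_{\cdot,h}$, where now

$$T=\begin{bmatrix}I&E\\E^{\mathrm T}&I+E^{\mathrm T}E\end{bmatrix}.$$

The eigenvalues of $E^{\mathrm T}E$ are $2-2\cos\theta_i$, where $\theta_i=(2i-1)\pi/(2d+1)$ for $i\in[d]$. The singular value decomposition of $E$ splits $T$ into $2\times2$ blocks of determinant 1 and trace $4-2\cos\theta_i$. Thus $T$ has the $2d$ distinct positive eigenvalues $\exp(\pm\operatorname{arcosh}(2-\cos\theta_i))$. So Lemma 8 applies for all large $L$, and $(2d)^{-1}\log\mu(T)\to\log\gamma$ as $d\to\infty$.

Each variable in $s_0$ or $s_L$ occurs only once in the first block, and each variable in $t_0$ or $t_L$ occurs only once in the second. Attach to each such variable $z$ a chain of $X+2$ copies through equations $\pm(z-z')=0$, $\pm(z'-z'')=0$, and so on. Put the first equation in the block just named and the others in the second block. Choose the common sign so that $z$ receives the coefficient it lacks. The copies from $z''$ onwards do not occur in the first block, so we can use them to write (7) in that block.

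We obtain a nonsingular bi-incidence system with $2dL+O(1)$ variables, whose solution has denominator at least $(e^{-\eta}\mu(T))^L$. Take $L=m/(2d)-O(1)$ and apply the special case of Lemma 7. Taking $d$ large, and then $m$ large, completes the proof. □

*Remark.* The proofs rest on a count of partitions. At an extreme point, each submodular flow system contributes one partition of the vertices, and two partitions give a totally unimodular matrix. The box contributes a third, formed by the components of the non-integral arcs. One class of the third partition is redundant, which is why $\rho(D)$ omits the largest tree. Each other class can multiply the denominator by at most its size, and (5) shows that two trees together can achieve the size of the smaller one.

Encoding arithmetic by sums over three partitions also underlies the universality theorem of De Loera and Onn [4] for three-way transportation polytopes. In Theorem 3, the sizes of the classes of one partition are dictated by $D$. The two recurrences in the proof of Theorem 5 come from the hexagonal and square lattices, whose classical dimer growth constants are $\beta$ and $\gamma$. We have not determined the best exponents in the lower bounds of Theorem 3, nor the exact bases in Theorem 5.
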